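\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{mathtools,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rey}{\mathrm{Re}}

\title[Diagonalization-Based PinT Global Optimization for Flow Control]{Diagonalization-Based Parallel-in-Time Global Optimization for Navier--Stokes Control Problems below a Sharp Strain Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that diagonalization in time can compute global optima of nonlinear flow control problems. We consider velocity tracking for the Navier--Stokes equations in two or three dimensions, with an unconstrained control on the whole domain, discretized by backward Euler and an energy-conserving conforming Galerkin method. Our hypothesis is that the optimality system has a solution whose adjoint strain is pointwise at most $\theta<1$. Given $\theta$ and a bound on its velocity, we construct an iteration from fast Fourier transforms, pointwise operations, and exact stationary Stokes-type solves with fixed matrices. It converges from every starting point to the unique global minimizer. After $k$ steps its normalized $L^2$ error is at most $C(\theta)/k$, whatever the viscosity, regularization, mesh, timestep, and horizon. For positive viscosity, restarts give a linear rate independent of mesh, timestep, and horizon. We verify the hypothesis for regular data and small control costs, uniformly in the viscosity for periodic Fourier discretizations, and at fixed viscosity for max-norm stable no-slip finite elements. The threshold is sharp: for every $\theta>1$, the same approximation problem over general Galerkin spaces is NP-hard.
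\end{abstract}

\maketitle

\section{Introduction}
Steering an incompressible flow towards a desired velocity is a basic problem of PDE-constrained optimization, see e.g., \cite{Gunzburger}. For the instationary Navier--Stokes equations it poses two difficulties. The optimality system couples all timesteps, forward and backward, so each Newton or Oseen step is a very large linear system \cite{LevequePearson}. Moreover, the problem is not convex, so a converged iteration ordinarily delivers only a stationary point.

For linear equations with time-independent coefficients, the first difficulty can be met by diagonalization. A fast Fourier transform (FFT) in time splits a preconditioner into stationary problems, which are solved in parallel; see \cite{GanderWuZhou} for a survey and \cite{WuZhou,Bouillon,FungHon} for parabolic control. Heinzelreiter and Pearson \cite{HP} developed such preconditioners for Stokes control and for Oseen control with a steady wind. They identified nonlinear flow control as the outstanding challenge, because linearization produces coefficients that vary in time and thereby destroys the diagonalization.

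The usual remedy is to average the Jacobian over time \cite{GanderHalpern,asQ,Bonte}. Convergence then deteriorates on long time windows, particularly at small viscosity \cite{GanderWuZhou}. For initial value problems, Lu et al.\ \cite{Lu} show that the least-squares formulation is well conditioned uniformly in the horizon if the dynamics are incrementally stable, and exponentially ill conditioned if they are exponentially unstable. For nonlinear control, the parallel Newton method of Bhan, Mahoney, and Na \cite{Bhan} drives the first-order residual to zero from any starting point, but does not certify optimality.

Here we avoid linearizing the flow. We treat the discretized tracking problem with an unconstrained control on the whole domain and with no-slip or periodic boundary conditions. The decisive quantity is the strain $S(\lambda)$ of the adjoint velocity, which equals $\nabla\lambda+\nabla\lambda^T$ for divergence-free fields. Suppose that some solution of the optimality system satisfies $\|S(\lambda)\|_\infty\le\theta<1$, and that $\theta$ and a bound on its velocity are given. Our main result, Theorem~\ref{thm:main}, is that an iteration with one fixed, FFT-diagonalizable preconditioner then converges from every starting point to the unique \emph{global} minimizer. With exact stationary solves, its normalized error after $k$ steps is at most $C/k$, where $C$ depends on $\theta$ alone. For positive viscosity, restarts give linear convergence at a rate independent of the mesh, the timestep, and the horizon. No stability of the flow is assumed. We know of no earlier solver for Navier--Stokes control with such a guarantee.

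The hypothesis can be checked on the limit of the iteration. We also prove it in advance for regular data and small control costs. The admissible cost is independent of the viscosity for periodic Fourier discretizations (Theorem~\ref{thm:periodic}), and depends on it for max-norm stable no-slip finite elements (Theorem~\ref{thm:noslip}). Finally, if $\theta<1$ is replaced by any $\theta>1$, then no polynomial-time method can offer a comparable guarantee for all Galerkin spaces, unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

The convexity behind our method was found by Brenier \cite{Brenier} for the initial value problem of the Euler equations. Acharya, Stroffolini, and Zarnescu \cite{ASZ} extended it to the Navier--Stokes equations, with a base state in the role of our desired velocity. Mirebeau and Stampfli \cite{MS} solve the corresponding dual problems for Burgers' equation and the porous medium equation by proximal splitting and space-time FFTs. Global optimality conditions in terms of the adjoint were given for semilinear elliptic control by Ahmad Ali, Deckelnick, and Hinze \cite{ADH}. Our construction adds to these ideas a smooth convex extension of the dual control problem, whose curvature is bounded everywhere by a time-invariant operator.

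Section~\ref{sec:problem} states the problem and the strain condition. Section~\ref{sec:solver} derives and analyzes the solver. Section~\ref{sec:apriori} verifies the condition for small control costs, Section~\ref{sec:hard} proves that its threshold is sharp, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}\label{sec:problem}
Let $d\in\{2,3\}$, let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and put $Q=\Omega\times(0,T)$. For $\beta>0$ and $\nu\ge0$ we minimize
\[
J(v,u)=\frac12\int_Q|v-v_d|^2+\frac\beta2\int_Q|u|^2
\]
subject to
\[
\partial_tv-\nu\Delta v+v\cdot\nabla v+\nabla p=u+f,\qquad \nabla\cdot v=0,\qquad v|_{\partial\Omega}=0,\qquad v(0)=v_0.
\]
The boundary condition is void on the torus.

\subsection{Optimality conditions}
Define the strain of a vector field $y$ by
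\[
S(y)=\nabla y+\nabla y^T+(\nabla\cdot y)I.
\]
Formally, an optimal control is $u=\lambda/\beta$, where
\[
-\partial_t\lambda-\nu\Delta\lambda-S(\lambda)v+\nabla\pi=v_d-v,\qquad \nabla\cdot\lambda=0,\qquad\lambda|_{\partial\Omega}=0,\qquad\lambda(T)=0.
\]
All our results concern the discrete counterpart of this system.

\subsection{Discretization}
Let $V$ be any finite-dimensional space of Lipschitz vector fields that satisfy the boundary condition. The main example is the discretely divergence-free subspace of a Taylor--Hood velocity space, as in \cite{HP}. Write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and $\Pi$ for the orthogonal projection onto $V$. Define $A\colon V\to V$ by $(Ay,z)=(\nabla y,\nabla z)$.

For the convection we use the energy-conserving form $N(v)=\Pi(S(v)v)$ of \cite{EMAC}. It equals $\Pi(v\cdot\nabla v)$ if $V$ is exactly divergence-free. Since $S(v)v=\nabla\cdot(vv^T)+\frac12\nabla|v|^2$, integration by parts gives
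\begin{equation}\label{eq:emac}
(N(v),y)=(S(v)v,y)=-\tfrac12(S(y)v,v),\qquad\text{and hence}\qquad (N(v),v)=0 .
\end{equation}
It also gives $\|S(y)\|_0^2=2\|\nabla y\|_0^2+(6+d)\|\nabla\cdot y\|_0^2$ and $\|\nabla\cdot y\|_0\le\|\nabla y\|_0$, so that
\begin{equation}\label{eq:korn}
\|\nabla y\|_0\le\|S(y)\|_0\le4\|\nabla y\|_0 .
\end{equation}

We take $n$ backward Euler steps of length $\tau=T/n$. Elements of $V^n$ are viewed as functions on $Q$ that are piecewise constant in time, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q)$. For matrix fields, $L^2$ norms use the Frobenius norm $|Z|$, whereas $\|\cdot\|_\infty$ is the essential supremum of the spectral norm $\|Z\|_2$. Let $E$ be the $n\times n$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal. Let $D=E/\tau$ act on the time index, and put $\cK=D+\nu A$. Note that $D+D^*\succeq0$. For data $v_0\in V$ and $f,v_d\in V^n$, the discrete problem is
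\begin{equation}\label{eq:problem}
\min_{v,u\in V^n}J(v,u)\quad\text{subject to}\quad\cK v+N(v)=u+b,\qquad b=f+(v_0/\tau,0,\dots,0).
\end{equation}
The constraint determines $u$ from $v$, and $J$ is coercive in $v$. The minimum $J^*$ is therefore attained, and every minimizer solves, with $\lambda=\beta u$,
\begin{equation}\label{eq:kkt}
\cK v+N(v)=\beta^{-1}\lambda+b,\qquad \cK^*\lambda-\Pi(S(\lambda)v)=v_d-v .
\end{equation}

\subsection{Saddle-point structure}
The solutions of \eqref{eq:kkt} are the stationary points of
\[
\cL^0(v,\lambda)=\tfrac12\langle(I-S(\lambda))v,v\rangle+\ell(v,\lambda),\qquad
\ell(v,\lambda)=\langle\cK v-b,\lambda\rangle-\langle v_d,v\rangle-\tfrac1{2\beta}\|\lambda\|^2 .
\]
This function is concave in $\lambda$, and it is convex in $v$ as long as $S(\lambda)\preceq I$. We say that the \emph{strain condition} holds with parameters $U,\theta>0$ if \eqref{eq:kkt} has a solution with
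\begin{equation}\label{eq:strain}
\|v\|_\infty\le U,\qquad\|S(\lambda)\|_\infty\le\theta .
\end{equation}
The first bound only fixes a velocity scale. The second restricts the control $u=\lambda/\beta$, and not the flow. For instance, if $v_d$ is an uncontrolled discrete trajectory starting from $v_0$, however unstable, then it holds with $\lambda=0$ for every $\beta$. The following observation adapts the arguments of \cite{Brenier,ADH}.

\begin{lemma}\label{lem:certificate}
Let $(v,\lambda)$ solve \eqref{eq:kkt} and put $u=\lambda/\beta$. Every feasible pair $(v+e,\tilde u)$ satisfies
\begin{equation}\label{eq:identity}
J(v+e,\tilde u)-J(v,u)=\tfrac12\langle(I-S(\lambda))e,e\rangle+\tfrac\beta2\|\tilde u-u\|^2 .
\end{equation}
In particular, if $\|S(\lambda)\|_\infty<1$, then $(v,u)$ is the unique global minimizer of \eqref{eq:problem}.
\end{lemma}
\begin{proof}
The left-hand side equals $\langle v-v_d,e\rangle+\frac12\|e\|^2+\langle\lambda,\tilde u-u\rangle+\frac\beta2\|\tilde u-u\|^2$. The constraint and \eqref{eq:emac} give $\langle\lambda,\tilde u-u\rangle=\langle\cK^*\lambda-S(\lambda)v,e\rangle-\frac12\langle S(\lambda)e,e\rangle$. The terms linear in $e$ cancel by \eqref{eq:kkt}.
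\end{proof}

\section{Preconditioner for the Navier--Stokes control problem}\label{sec:solver}
Fix $U>0$ and $\theta\in(0,1)$. In this section all constants, including the generic constant $C$, depend on $\theta$ only.

\subsection{Block diagonalization with FFT}
For Stokes control, eliminating $v$ from \eqref{eq:kkt} leaves the Schur complement $\cK\cK^*+\beta^{-1}I$. We approximate it by a square, in the spirit of \cite{PearsonWathen}, and use the square root of a temporal operator, as Neum\"uller and Smears \cite{NS} do for parabolic equations. We then add a term that dominates convection by every velocity of size $U$:
\[
\cP=(\Sigma+\nu A)^2+U^2A,\qquad\Sigma=(DD^*+\beta^{-1}I)^{1/2},\qquad\|\mu\|_\cP^2=\langle\cP\mu,\mu\rangle .
\]

\begin{lemma}\label{lem:norm}
For all $\mu\in V^n$,
\[
\tfrac12\|\mu\|_\cP^2\le\|\cK^*\mu\|^2+\beta^{-1}\|\mu\|^2+U^2\|\nabla\mu\|^2\le2\|\mu\|_\cP^2 .
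\]
\end{lemma}
\begin{proof}
Since $A$ commutes with $D$ and $\Sigma$, the cross terms $\langle D^*\mu,A\mu\rangle$ and $\langle\Sigma\mu,A\mu\rangle$ are non-negative. Hence both $\|\mu\|_\cP^2$ and the middle expression lie between $X$ and $2X$, where $X=\|D^*\mu\|^2+\beta^{-1}\|\mu\|^2+\nu^2\|A\mu\|^2+U^2\|\nabla\mu\|^2$.
\end{proof}

The matrix $EE^T$ has the eigenvectors $(\cos((l-\frac12)\vartheta_j))_{l=1}^n$ and eigenvalues $4\sin^2(\vartheta_j/2)$, where $\vartheta_j=(2j-1)\pi/(2n+1)$ and $1\le j\le n$. A cosine transform in time, which can be computed by an FFT, therefore reduces $\cP$ to the blocks
\[
(s_j+\nu A)^2+U^2A=(s_j+\nu_j^+A)(s_j+\nu_j^-A),\qquad s_j=\bigl(\beta^{-1}+4\tau^{-2}\sin^2(\vartheta_j/2)\bigr)^{1/2}.
\]
Here $\nu_j^\pm\ge0$ are the roots of $x^2-(2\nu+U^2/s_j)x+\nu^2$. In terms of the mass, stiffness, and divergence matrices $M$, $K$, and $B$ of a mixed method, inverting one factor amounts to a solve with the real generalized Stokes matrix
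\[
\begin{pmatrix}s_jM+\nu_j^\pm K&B^T\\B&0\end{pmatrix}.
\]
Applying $\Pi$ is a solve of the same kind with zero viscosity. No basis of $V$ is needed.

\subsection{The nonlinear Schur complement}
We cannot eliminate $v$ from $\cL^0$ for all $\lambda$, since convexity is lost at large strain. We therefore modify its integrand $\phi^0(y,Z)=\frac12y^T(I-Z)y$ outside the range allowed by \eqref{eq:strain}. Subscripts denote partial derivatives.

\begin{lemma}\label{lem:extension}
There are constants $0<c_0<\Lambda$ and a smooth function $\phi(y,Z)$ of $y\in\mathbb R^d$ and symmetric $Z\in\mathbb R^{d\times d}$ such that
\begin{enumerate}
\item[(i)] $\phi$ and $\phi^0$ agree, along with their derivatives, where $|y|\le1$ and $\|Z\|_2\le\theta$;
\item[(ii)] $\phi_{yy}\succeq c_0I$ and $\phi_{ZZ}\preceq0$ everywhere, and the Hessian of $\phi$ has norm at most $\Lambda$;
\item[(iii)] $|\phi^0_y-\phi_y|^2\le\phi^0-\phi$ for $|y|\le1$ and all $Z$.
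\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $l$ and $\eta>0$ with $a:=(d^{1/l}+d\eta)\theta^2<1$, and let
\[
\rho(Z)=(\operatorname{tr}Z^{2l})^{1/l}+\eta|Z|^2 .
\]
Then $\rho(Z)\ge\|Z\|_2^2$, and $\rho(Z)\le a$ if $\|Z\|_2\le\theta$. The function $\rho$ is homogeneous of degree two and smooth away from $0$. Its first term is the square of a norm, so $\rho''\succeq2\eta I$.

Fix $a<a_1<a_2<1$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ up to $a_1$, and equal to $0$ from $a_2$ on. Let $\zeta$ be smooth and convex, equal to $0$ up to $a$, and of slope $1$ from $a_1$ on. For a large constant $\kappa$, set
\[
\phi(y,Z)=\tfrac12|y|^2-\tfrac12\chi(a|y|^2)\chi(\rho(Z))\,y^TZy+\kappa\zeta(a|y|^2)-\kappa\zeta(\rho(Z)).
\]
Property (i) is immediate. The second term is smooth, compactly supported, and independent of $\kappa$. The third term is convex, the fourth is concave, and both have bounded Hessians.

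If $a|y|^2<a_1$, then $\phi_{yy}\succeq I-\chi(\rho)Z\succeq(1-\sqrt{a_2})I$. Otherwise the third term contributes $2a\kappa I$, which dominates the Hessian of the second for large $\kappa$. If $\rho<a_1$, the second term is locally linear in $Z$, so $\phi_{ZZ}\preceq0$. Otherwise the Hessian of the fourth term is at most $-2\eta\kappa I$, and again it dominates. This proves (ii).

For $|y|\le1$ we have $\phi_y-\phi_y^0=(1-\chi(\rho))Zy$ and $\phi^0-\phi=\kappa\zeta(\rho)-\frac12(1-\chi(\rho))y^TZy$. Thus (iii) is clear for $\rho\le a_1$. For $\rho\ge a_1$ it suffices that $\kappa\zeta(\rho)\ge\rho+\frac12\sqrt\rho$. This holds for large $\kappa$, because $\zeta(a_1)>0$ and $\zeta'=1$ beyond $a_1$.
\end{proof}

Define
\begin{equation}\label{eq:L}
\cL(v,\lambda)=U^2\int_Q\phi\bigl(v/U,S(\lambda)\bigr)+\ell(v,\lambda).
\end{equation}
With $S^*$ the $L^2$-adjoint of $S$ on $V$, its gradients are
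\[
\cL_v=U\Pi\phi_y(v/U,S(\lambda))+\cK^*\lambda-v_d,\qquad
\cL_\lambda=U^2S^*\phi_Z(v/U,S(\lambda))+\cK v-b-\beta^{-1}\lambda .
\]
Lemmas~\ref{lem:norm} and~\ref{lem:extension}(ii), together with \eqref{eq:korn}, show that at every point
\begin{equation}\label{eq:blocks}
c_0I\preceq\cL_{vv}\preceq\Lambda I,\qquad\beta^{-1}I\preceq-\cL_{\lambda\lambda}\preceq C\cP,\qquad\|\cL_{v\lambda}\mu\|\le C\|\mu\|_\cP .
\end{equation}
Being strongly convex in $v$ and strongly concave in $\lambda$, the function $\cL$ has exactly one stationary point $(v^*,\lambda^*)$. By Lemma~\ref{lem:extension}(i), a pair satisfying \eqref{eq:strain} is stationary for $\cL$ if and only if it solves \eqref{eq:kkt}. Hence \emph{the strain condition holds if and only if $(v^*,\lambda^*)$ satisfies \eqref{eq:strain}}. In that case $(v^*,u^*)$, with $u^*=\lambda^*/\beta$, is the unique global minimizer of the original problem \eqref{eq:problem}, by Lemma~\ref{lem:certificate}.

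We can now eliminate the velocity. Put
\[
v(\lambda)=\operatorname*{arg\,min}_{v}\cL(v,\lambda),\qquad\Psi(\lambda)=-\cL(v(\lambda),\lambda),\qquad\delta(\lambda)=\bigl(\Psi(\lambda)-\Psi(\lambda^*)\bigr)^{1/2}.
\]
Then $\nabla\Psi(\lambda)=-\cL_\lambda(v(\lambda),\lambda)$, and $\lambda^*$ minimizes $\Psi$. For $\nu>0$ we also define
\begin{equation}\label{eq:Gamma}
\Rey=\frac{U^2\sqrt\beta}{\nu},\qquad\sigma=\sqrt\beta\,\|S(v^*)\|_\infty,\qquad\Gamma=1+\sqrt{\Rey\,(1+\min\{\Rey,\sigma\})} .
\end{equation}
Here $\Rey$ is the Reynolds number based on the distance $U\sqrt\beta$ that the fluid travels in the response time $\sqrt\beta$ of the control.

\begin{theorem}\label{thm:schur}
There is a constant $L$ such that, for all data and all $\lambda\in V^n$,
\begin{gather}
\beta^{-1}I\preceq\Psi''(\lambda)\preceq L\cP,\label{eq:smooth}\\
\|v(\lambda)-v^*\|+\beta^{-1/2}\|\lambda-\lambda^*\|\le C\delta(\lambda).\label{eq:weak}
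\end{gather}
If the strain condition holds and $\nu>0$, then also
\begin{equation}\label{eq:growth}
\|\lambda-\lambda^*\|_\cP\le C\Gamma\delta(\lambda).
\end{equation}
\end{theorem}
\begin{proof}
The Hessian is the Schur complement $\Psi''=-\cL_{\lambda\lambda}+\cL_{v\lambda}^*\cL_{vv}^{-1}\cL_{v\lambda}$, so \eqref{eq:smooth} follows from \eqref{eq:blocks}. Write $\mu=\lambda-\lambda^*$, $e=v(\lambda)-v^*$, and
\[
\delta^2=\bigl[\cL(v^*,\lambda^*)-\cL(v^*,\lambda)\bigr]+\bigl[\cL(v^*,\lambda)-\cL(v(\lambda),\lambda)\bigr].
\]
By \eqref{eq:blocks}, the brackets are at least $\|\mu\|^2/(2\beta)$ and $c_0\|e\|^2/2$, respectively. This gives \eqref{eq:weak}.

Now assume the strain condition. Then $\cL(v^*,\lambda^*)=\cL^0(v^*,\lambda^*)\ge\cL^0(v^*,\lambda)$. Since $|v^*|\le U$, Lemma~\ref{lem:extension}(iii) yields
\[
\delta^2\ge\cL^0(v^*,\lambda)-\cL(v^*,\lambda)\ge\|\cL^0_v(v^*,\lambda)-\cL_v(v^*,\lambda)\|^2 .
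\]
Moreover, $\|\cL_v(v^*,\lambda)\|\le\Lambda\|e\|\le C\delta$, because $\cL_v(v(\lambda),\lambda)=0$. Consequently
\[
r:=\cL^0_v(v^*,\lambda)=\cK^*\mu-\Pi(S(\mu)v^*)\qquad\text{satisfies}\qquad\|r\|\le C\delta .
\]
Let $g=U\|\nabla\mu\|$. By \eqref{eq:korn} we have $\|\cK^*\mu\|\le\|r\|+4g$. Testing $r$ with $\mu$ gives
\[
\nu\|\nabla\mu\|^2\le\langle\cK^*\mu,\mu\rangle=\langle r,\mu\rangle+\langle S(\mu)v^*,\mu\rangle .
\]
The last term is at most $4g\|\mu\|$. By the symmetry of $S(\mu)$ and \eqref{eq:emac}, it also equals $-\frac12\langle S(v^*)\mu,\mu\rangle$. Using $\|\mu\|\le C\sqrt\beta\,\delta$, we find
\[
g^2\le C\,\Rey\,\delta\,\bigl(\delta+\min\{g,\sigma\delta\}\bigr).
\]
Young's inequality gives $g\le C\Gamma\delta$, and \eqref{eq:growth} follows from Lemma~\ref{lem:norm}.
\end{proof}

\subsection{Preconditioned iteration}
Algorithm~\ref{alg:solver} applies Nesterov's accelerated gradient method \cite{Nesterov} to $\Psi$, with $\cP$ as the preconditioner. It approximates $v(\lambda)$ by a short inner iteration, in which the timesteps decouple once $\cK^*\lambda$ has been formed. Each outer step thus needs two cosine transforms, two rounds of $n$ independent generalized Stokes solves, and $O(\log(k+1))$ rounds of $n$ independent projections. All systems are linear and stationary, and their matrices never change. We assume that they are solved exactly.

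\begin{algorithm}[t]
\begin{algorithmic}
\Function{Velocity}{$w,\lambda,i$}
\State Repeat $\lceil C_0\log(i+2)\rceil$ times: $w\gets w-\Lambda^{-1}\cL_v(w,\lambda)$ \Comment{parallel over timesteps}
\State \Return $w$
\EndFunction
\Function{Solve}{$\bar v,\bar\lambda,k$}
\State $\lambda^0\gets\bar\lambda$, \quad $z^0\gets\bar\lambda$
\For{$i=0,\dots,k-1$}
\State $a_i\gets2/(i+2)$, \quad $y^i\gets(1-a_i)\lambda^i+a_iz^i$
\State $w^i\gets\textsc{Velocity}(\bar v,y^i,i)$
\State $z^{i+1}\gets z^i+(a_iL)^{-1}\cP^{-1}\cL_\lambda(w^i,y^i)$ \Comment{parallel over frequencies}
\State $\lambda^{i+1}\gets(1-a_i)\lambda^i+a_iz^{i+1}$
\EndFor
\State \Return $v^k=\textsc{Velocity}(\bar v,\lambda^k,k)$ and $\lambda^k$
\EndFunction
\end{algorithmic}
\caption{Parallel-in-time solver for the Navier--Stokes control problem}
\label{alg:solver}
\end{algorithm}

We write $\cE(v,\lambda)=\|v-v^*\|+\|\lambda-\lambda^*\|_\cP$ and $u^k=\lambda^k/\beta$.

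\begin{theorem}\label{thm:main}
For each $\theta\in(0,1)$ there are constants $C_0$ and $C$, depending on nothing else, with the following properties. Suppose that the strain condition holds with parameters $U$ and $\theta$, so that $(v^*,u^*)$ is the unique global minimizer of \eqref{eq:problem}.
\begin{enumerate}
\item[(a)] For every $\nu\ge0$, every starting point $(\bar v,\bar\lambda)$, and every $k\ge1$,
\begin{equation}\label{eq:rate}
\|v^k-v^*\|+\sqrt\beta\,\|u^k-u^*\|\le\frac Ck\,\cE(\bar v,\bar\lambda).
\end{equation}
For the zero starting point, $\cE(0,0)\le C\,(J^*+U^2|Q|)^{1/2}$.
\item[(b)] If $\nu>0$, then $\cE(v^k,\lambda^k)\le C\Gamma k^{-1}\cE(\bar v,\bar\lambda)$, with $\Gamma$ from \eqref{eq:Gamma}. Restarting every $\lceil2C\Gamma\rceil$ steps therefore reduces $\cE$ by a factor $\varepsilon\le\frac12$ in $O(\Gamma\log(1/\varepsilon))$ steps.
\end{enumerate}
\end{theorem}
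\begin{proof}
We follow the standard analysis of accelerated methods with gradient errors, cf.~\cite{Tseng,SLB}. Put $\cE_0=\cE(\bar v,\bar\lambda)$ and $\delta_i=\delta(\lambda^i)$. The update of $z^i$ can be written as
\[
\nabla\Psi(y^i)=a_iL\cP(z^i-z^{i+1})+\epsilon^i,\qquad\epsilon^i=\cL_\lambda(w^i,y^i)-\cL_\lambda(v(y^i),y^i).
\]
We have
\[
\lambda^{i+1}-y^i=a_i(z^{i+1}-z^i)=(1-a_i)(\lambda^i-y^i)+a_i(\lambda^*-y^i)+a_i(z^{i+1}-\lambda^*).
\]
Expanding $\Psi$ about $y^i$ and using both bounds in \eqref{eq:smooth}, we obtain
\begin{align*}
\delta_{i+1}^2&\le(1-a_i)\delta_i^2+a_i\langle\nabla\Psi(y^i),z^{i+1}-\lambda^*\rangle+\tfrac12La_i^2\|z^{i+1}-z^i\|_\cP^2\\
&=(1-a_i)\delta_i^2+\tfrac12La_i^2\bigl(\|z^i-\lambda^*\|_\cP^2-\|z^{i+1}-\lambda^*\|_\cP^2\bigr)+a_i\langle\epsilon^i,z^{i+1}-\lambda^*\rangle .
\end{align*}
Define $G_i\ge0$ and $b_i$ by
\[
G_i^2=\frac{i(i+2)}{2L}\delta_i^2+\|z^i-\lambda^*\|_\cP^2,\qquad b_i=\frac{i+2}L\|\epsilon^i\|_{\cP^{-1}} .
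\]
Multiplying by $(i+2)^2/(2L)$ gives $G_{i+1}^2\le G_i^2+b_iG_{i+1}$, and so $G_{i+1}\le G_i+b_i$. Also $G_0\le\cE_0$.

We show by induction that $G_i\le2\cE_0$ and $b_i\le(i+2)^{-2}\cE_0$. Suppose that $G_0,\dots,G_i\le2\cE_0$. The point $y^i$ is a convex combination of $z^0,\dots,z^i$, so $\|y^i-\lambda^*\|_\cP\le2\cE_0$. Since $v'(\lambda)=-\cL_{vv}^{-1}\cL_{v\lambda}$, the bounds \eqref{eq:blocks} give $\|\bar v-v(y^i)\|\le C\cE_0$. They also show that each inner step contracts by the factor $1-c_0/\Lambda$, and that
\[
\|\epsilon^i\|_{\cP^{-1}}\le C\|w^i-v(y^i)\|\le C(1-c_0/\Lambda)^{C_0\log(i+2)}\cE_0 .
\]
For $C_0$ large enough this gives the bound on $b_i$. As $\sum_{i\ge0}(i+2)^{-2}<1$, we get $G_{i+1}\le2\cE_0$.

It follows that $\delta_k\le C\cE_0/k$. The argument used for $w^i$ also gives $\|v^k-v(\lambda^k)\|\le C\cE_0/k$. Now \eqref{eq:weak} proves \eqref{eq:rate}, and \eqref{eq:growth} proves (b).

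Finally, \eqref{eq:kkt}, \eqref{eq:strain}, and \eqref{eq:korn} give
\[
\|v^*\|^2\le U^2|Q|,\quad\|\cK^*\lambda^*\|\le\sqrt{2J^*}+\|v^*\|,\quad\beta^{-1}\|\lambda^*\|^2\le2J^*,\quad\|\nabla\lambda^*\|^2\le d\,|Q| .
\]
The bound on $\cE(0,0)$ follows from Lemma~\ref{lem:norm}.
\end{proof}

The proof of \eqref{eq:rate} did not use the strain condition. The iteration therefore converges to $(v^*,\lambda^*)$ for all data, and its limit shows whether the condition holds. Since $\Gamma\le2+\Rey$, a safe restart length can be chosen without knowing $\sigma$. The proofs are also unchanged if the integral in \eqref{eq:L} is replaced by a quadrature rule with positive weights that is exact for $|v|^2$, $|S(\lambda)|^2$, and $v^TS(\lambda)v$.

\section{The strain condition for small control costs}\label{sec:apriori}
We now verify the hypothesis of Theorem~\ref{thm:main} uniformly in the discretization and the horizon. With $\gamma=\beta^{-1/2}$, $q=\gamma\lambda$, and $q_{n+1}=0$, system \eqref{eq:kkt} reads
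\begin{equation}\label{eq:scaled}
\begin{aligned}
\tau^{-1}(v_j-v_{j-1})+\nu Av_j+N(v_j)-\gamma q_j&=f_j,\\
\tau^{-1}(q_j-q_{j+1})+\nu Aq_j-\Pi(S(q_j)v_j)+\gamma v_j&=\gamma v_{d,j}.
\end{aligned}
\end{equation}
We first need a linear estimate in the maximum norm in time. Its proof uses exponential weights, as in the sensitivity analysis of \cite{GSS}.

\begin{lemma}\label{lem:max}
Let $L_1,\dots,L_n$ be operators on a Euclidean space with $L_j+L_j^*\succeq0$. Given $v_0$ and $q_{n+1}=0$, the system
\[
\tau^{-1}(v_j-v_{j-1})+L_jv_j-\gamma q_j=g_j,\qquad\tau^{-1}(q_j-q_{j+1})+L_j^*q_j+\gamma v_j=h_j
\]
has a unique solution $x_j=(v_j,q_j)$, $1\le j\le n$, and
\[
\max_j|x_j|\le27G,\qquad G=|v_0|+\gamma^{-1}\max_j|(g_j,h_j)| .
\]
\end{lemma}
\begin{proof}
The estimate implies unique solvability, so we only prove the estimate. Let $X=|x_l|=\max_j|x_j|$, $\eta=\gamma\tau$, and $c_j=(v_j,q_{j+1})$. Then $c_n=0$ and $|c_0|\le GX$. Test the first equation with $q_j$ and the second with $v_j$, and subtract. The terms with $L_j$ cancel, which leaves
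\[
\eta|x_j|^2\le c_j-c_{j-1}+\eta GX .
\]
The weights $\omega_j=(1+\eta)^{-|j-l|-1}$ satisfy $|\omega_j-\omega_{j+1}|=\eta\min\{\omega_j,\omega_{j+1}\}$. The sums of $\eta\omega_j$ over $j\le l$ and over $j\ge l$ are each at most $1$. Put $W=\eta\sum_j\omega_j|x_j|^2$. Summation by parts and $|c_j|\le\frac12(|v_j|^2+|q_{j+1}|^2)$ give $W\le\frac12W+3GX$, that is, $W\le6GX$.

Since $(I+\tau L_j)^{-1}$ has norm at most $1$, we have $(1+\eta)|v_j|\le|v_{j-1}|+\eta(\sqrt2|x_j|+G)$. Iterating this and using the Cauchy--Schwarz inequality yields $|v_l|\le G+\sqrt{2W}$. The same bound holds for $|q_l|$. Thus $X\le\sqrt2G+\sqrt{24GX}\le(\sqrt2+12)G+X/2$.
\end{proof}

\subsection{Periodic flow}
On the torus the admissible control cost does not depend on the viscosity.

\begin{theorem}\label{thm:periodic}
Let $\Omega=\mathbb T^d$, and let $V$ consist of all divergence-free trigonometric polynomials up to some degree. There are absolute constants $c_1,C_1>0$ such that, if $R>0$ and
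\[
\|v_0\|_{H^3}+\max_j\|v_{d,j}\|_{H^3}+\sqrt\beta\max_j\|f_j\|_{H^3}\le R\le c_1/\sqrt\beta,
\]
then the strain condition holds with $U=C_1R$ and $\theta=\frac12$, and $\sqrt\beta\|S(v^*)\|_\infty\le1$. This is true for every degree and all $\nu\ge0$, $\tau$, and $T$.
\end{theorem}
\begin{proof}
Give $V$ the $H^3$ inner product and denote adjoints by $\dagger$. The projection $\Pi$ commutes with derivatives and annihilates gradients, and $A=A^\dagger\succeq0$. For $w\in V$ put $\cT_wy=\Pi(w\cdot\nabla y)$ and $\cR_wy=\Pi\sum_iw_i\nabla y_i$. Then $N(v)=\cT_vv$ and $\Pi(S(q)v)=\cT_vq+\cR_vq$. In the operator norm,
\begin{equation}\label{eq:kato}
\|\cT_w+\cT_w^\dagger\|+\|\cR_w\|\le C\|w\|_{H^3}.
\end{equation}
The first part is Kato's classical estimate \cite{Kato}. To see both parts, apply $\partial^\alpha$ with $|\alpha|\le3$. Every term in which a derivative falls on $w$ is bounded in $L^2$ by $C\|w\|_{H^3}\|y\|_{H^3}$, because $H^2\subset L^\infty$ and $H^1\subset L^4$. For the remaining terms, $(w\cdot\nabla\partial^\alpha y,\partial^\alpha y)=0$ and $\Pi\sum_iw_i\nabla\partial^\alpha y_i=-\Pi\sum_i\partial^\alpha y_i\nabla w_i$.

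Let $w\in V^n$ satisfy $\max_j\|w_j\|_{H^3}\le54R$. In \eqref{eq:scaled}, replace $\cT_{v_j}$ and $\cR_{v_j}$ by $\cT_{w_j}$ and $\cR_{w_j}$. By \eqref{eq:kato}, the result differs by operators of norm at most $CR$ from the system of Lemma~\ref{lem:max} with $L_j=\nu A+\frac12(\cT_{w_j}-\cT_{w_j}^\dagger)$. Hence any solution satisfies
\[
X:=\max_j\|x_j\|_{H^3}\le27\bigl(R+C\sqrt\beta RX\bigr),
\]
and $X\le54R$ if $c_1$ is small. The same estimate with zero data shows that the linear system is uniquely solvable. So $w\mapsto v$ maps a ball continuously into itself, and Brouwer's theorem gives a solution of \eqref{eq:scaled} with $X\le54R$. The claims follow from $H^3\subset W^{1,\infty}$ and $\lambda=\sqrt\beta q$, after reducing $c_1$ if necessary.
\end{proof}

In this setting Theorem~\ref{thm:main} applies at every Reynolds number, with $\Gamma\le1+\sqrt{2\Rey}$.

\subsection{No-slip flow}
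On a bounded domain we assume that the stationary discrete Stokes problem is stable in the maximum norm:
\begin{equation}\label{eq:maxnorm}
\|\nabla A^{-1}\Pi g\|_\infty\le C_*\|g\|_{L^6(\Omega)}\qquad\text{for all }g .
\end{equation}
For Taylor--Hood elements on convex polygons and polyhedra, this holds with $C_*$ independent of the mesh size, on the quasi-uniform meshes covered by \cite{GNS,GL,GS}. Indeed, those papers bound the discrete velocity gradient by $C(\|\nabla y\|_\infty+\|p\|_\infty)$, where $(y,p)$ is the exact solution, and this is at most $C\|g\|_{L^6}$ on such domains, cf.~\cite{MR}.

\begin{theorem}\label{thm:noslip}
Let $\Omega$ be a bounded Lipschitz domain, let $\nu>0$, and assume \eqref{eq:maxnorm}. Suppose that $\|Av_0\|_0$, $\|Av_{d,j}\|_0$, $\|f_j\|_0$, and $\|f_{j+1}-f_j\|_0/\tau$ are all at most $R$. There are $\beta_0,U>0$, depending only on $\nu$, $\Omega$, $C_*$, and $R$, such that the strain condition holds with $U$ and $\theta=\frac12$ for all $\beta\le\beta_0$.
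\end{theorem}
The bounds on $v_0$ and $v_d$ hold, for example, for Ritz projections of fields that are bounded in $H^2\cap H_0^1$.
\begin{proof}
Constants may now depend on $\nu$, $\Omega$, $C_*$, and $R$, and $\gamma$ is taken large. Write $[y]_a=\max_j\|A^ay_j\|_0$. By Poincar\'e's inequality, $[y]_a\le C[y]_{a'}$ for $a\le a'$.

We need two estimates. The operator $\nabla A^{-1}\Pi$ is bounded from $L^{6/5}$ to $L^2$. Interpolating with \eqref{eq:maxnorm}, it is bounded from $L^2$ to $L^4$. The Gagliardo--Nirenberg inequality then gives, for $y\in V$,
\[
\|y\|_\infty\le C\|y\|_{L^6}^{1/3}\|\nabla y\|_{L^4}^{2/3}\le C\|A^{1/2}y\|_0^{1/3}\|Ay\|_0^{2/3}.
\]
We apply this on dyadic spectral subspaces of $A$ and sum. As $\frac56<\frac78$,
\begin{equation}\label{eq:embed}
\|y\|_\infty\le C\|A^{7/8}y\|_0 .
\end{equation}
Next, for $\kappa>0$ and $0\le s<1$,
\begin{equation}\label{eq:smoothing}
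(D+\nu A+\kappa)y=g\quad\Longrightarrow\quad[y]_{a+s}\le C_s\kappa^{s-1}[g]_a,
\end{equation}
and likewise with $D^*$ in place of $D$. Indeed, on the spectral subspace where $2^i\kappa\le\nu A+\kappa<2^{i+1}\kappa$, the recursion gives $[y]_a\le(2^i\kappa)^{-1}[g]_a$. We multiply by $C(2^i\kappa)^s$ and sum over $i\ge0$.

\emph{Existence.} Let $x^L$ solve the system of Lemma~\ref{lem:max} with $L_j=\nu A$, initial value $v_0$, and right-hand side $(0,\gamma v_d)$. Applying the lemma to $Ax^L$ gives $[x^L]_1\le C$. If $x=(v,q)$ satisfies $[x-x^L]_{7/8}\le1$, then $(f-N(v),\Pi(S(q)v))$ is bounded in $[\cdot]_0$ by \eqref{eq:embed}. Let $\tilde x$ solve the linear system with this right-hand side and zero initial value. Lemma~\ref{lem:max} gives $[\tilde x]_0\le C/\gamma$, and \eqref{eq:smoothing} with $\kappa=\gamma$ then gives $[\tilde x]_{7/8}\le C\gamma^{-1/8}\le1$. Brouwer's theorem, applied to $x\mapsto x^L+\tilde x$, yields a solution of \eqref{eq:scaled} with $[x]_{7/8}\le C$. By \eqref{eq:embed}, $\|v\|_\infty+\|q\|_\infty\le U$ for a constant $U$.

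\emph{The state.} Put $\xi_j=\nu Av_j+N(v_j)-f_j$ for $0\le j\le n$, with $f_0=f_1$. Then $\|\xi_0\|_0+[\xi]_{-1/8}\le C$. Let a dot denote the backward difference quotient. The state equation says that $\dot v=\gamma q-\xi$, so
\[
\dot\xi_j+(\nu A+\kappa)\xi_j=\kappa\xi_j+\bigl\{\gamma\nu Aq_j+\tau^{-1}(N(v_j)-N(v_{j-1}))-\dot f_j\bigr\}.
\]
By \eqref{eq:emac} and the bound on $\|v\|_\infty$, the term in braces is at most $C(\gamma+[\xi]_0)$ in $[\cdot]_{-1/2}$. Take $\kappa=\gamma^2$. Applying \eqref{eq:smoothing} with $s=\frac18$ and $s=\frac12$ gives
\[
[\xi]_0\le\|\xi_0\|_0+C\gamma^{1/4}+C\gamma^{-1}(\gamma+[\xi]_0),\qquad\text{so that}\qquad[\xi]_0\le C\gamma^{1/4}.
\]

\emph{The adjoint.} Put $z=\nu Aq-\Pi(S(q)v)$ and $Z=[z]_{1/2}$. Then $[z]_{-1/8}\le C$ and $D^*q=\gamma(v_d-v)-z$. From \eqref{eq:maxnorm} and $H^1\subset L^6$,
\[
\|\nabla q_j\|_\infty\le CZ+C\|\nabla q_j\|_0^{1/3}\|\nabla q_j\|_\infty^{2/3},\qquad\text{so that}\qquad\|\nabla q\|_\infty\le C(1+Z).
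\]
Applying $D^*$ to the definition of $z$ gives
\[
(D^*+\nu A+\gamma)z=\gamma\bigl(z+\nu A(v_d-v)\bigr)-\Pi D^*(S(q)v).
\]
The first term on the right is at most $C\gamma$ in $[\cdot]_{-1/8}$. In the second,
\[
\bigl(D^*(S(q)v)\bigr)_j=S\bigl((D^*q)_j\bigr)v_j-S(q_{j+1})(\gamma q_{j+1}-\xi_{j+1}),
\]
where the last product is absent for $j=n$. This has $L^2$ norm at most $C(\gamma+\gamma^{1/4}Z)$. Now \eqref{eq:smoothing} with $s=\frac58$ and $s=\frac12$ gives $Z\le C\gamma^{5/8}+C\gamma^{-1/4}Z$. Therefore $\|S(\lambda)\|_\infty\le C\gamma^{-3/8}$, which is at most $\frac12$ for large $\gamma$.
\end{proof}

Here $\Rey$ is bounded for $\beta\le\beta_0$. The linear rate of Theorem~\ref{thm:main}(b) is thus uniform in $\beta\le\beta_0$, as well as in the mesh size, the timestep, and the horizon.

\section{Sharpness of the threshold}\label{sec:hard}
For each $\theta<1$ and every space $V$, Theorem~\ref{thm:main} reaches the accuracy
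\begin{equation}\label{eq:accuracy}
\|v-v^*\|\le\varepsilon\,(J^*+U^2|Q|)^{1/2}
\end{equation}
in $O(1/\varepsilon)$ steps. We now show that for $\theta>1$ this task is intractable. We consider instances of \eqref{eq:problem} on $\mathbb T^3$ with $n=T=1$. The input consists of divergence-free trigonometric polynomials that span $V$, together with $\beta$, $\nu$, $U$, and the data. All numbers are rational, and the degrees count towards the input size.

\begin{theorem}\label{thm:hard}
Let $\theta>1$. Suppose that an algorithm for these instances runs in time polynomial in the input size and $1/\varepsilon$. Suppose also that, whenever all global minimizers satisfy \eqref{eq:strain}, its output satisfies \eqref{eq:accuracy} for the velocity $v^*$ of some global minimizer. Then $\mathrm P=\mathrm{NP}$. This remains true if the input is restricted to $\nu=0$, or to $\nu>0$.
\end{theorem}
\begin{proof}
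We normalize integrals to be averages, and let constants depend on $\theta$. The reduction is from positive one-in-three satisfiability, which is NP-complete \cite[LO4]{GJ}. Given triples of the Boolean variables $1,\dots,m-1$, this asks for an assignment with exactly one true variable in each triple. By adding unused variables we may take $m$ large.

\emph{Encoding the formula.} Consider the quadratic forms
\[
\xi_i^2-\xi_0^2\quad(1\le i<m),\qquad\xi_0(\xi_0+\xi_i+\xi_j+\xi_l)\quad\text{for each triple }\{i,j,l\}.
\]
They have a common zero $\xi\ne0$ exactly when the formula is satisfiable. Such a zero gives a solution if we declare $i$ true when $\xi_i=\xi_0$.

Let $k_i=m^3+2mi^2+i$ for $0\le i<m$. The sum $k_i+k_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. It also exceeds every difference of two frequencies. Let $H$ be the space of functions $h=\sum_i\xi_i\cos(k_ix_3)$. Then
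\[
\xi_i^2=\bigl(h^2,4\cos(2k_ix_3)\bigr),\qquad\xi_i\xi_j=\bigl(h^2,2\cos((k_i+k_j)x_3)\bigr)\quad(i\ne j).
\]
Each of our forms $\psi$ can thus be written as $\psi(\xi)=(h^2,g_\psi)$, where $g_\psi$ has mean zero and $\|g_\psi\|\le C$. Let $G_0$ be the span of the $g_\psi$, let $\Pi_0$ be the orthogonal projection onto it, and let $G=\mathbb R\oplus G_0$.

\emph{The flow problem.} By approximating a square wave, choose a trigonometric polynomial $a(x_2)$ with rational coefficients, mean zero, $|a|\le1$, and $s=\|a\|^2$ close to $1$. Choose a small rational $\beta>0$, so that
\[
\alpha_0:=\frac{(1+\beta)(1+s)}{2s}<\theta .
\]
Let $\hat a$ be the primitive of $a$ with mean zero, and put $\hat s=\|\hat a\|^2$. Then $(a,\hat a)=(a,a')=0$ and $(a',\hat a)=-s$. Define
\[
V=\bigl\{(ah+\hat ag,\;h,\;0):h\in H,\ g\in G\bigr\},\qquad\lambda^0=\alpha(\hat a,0,0),\qquad\alpha=\alpha_0+m^{-8}.
\]
All these fields are divergence-free. Take $U=1$, $v_0=0$, $f=-\lambda^0/\beta$, and $v_d=\cK\lambda^0$, where $\cK=\cK^*=I+\nu A$. Then $(0,\lambda^0)$ solves \eqref{eq:kkt}, and $J^*\le C$. By \eqref{eq:identity}, minimizing $J$ is equivalent to minimizing
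\[
F_\nu(v)=\|v\|^2-(S(\lambda^0)v,v)+\beta\|v+\nu Av+N(v)\|^2 .
\]
For $v=(ah+\hat ag,h,0)$ we compute
\[
\|v\|^2=(1+s)\|h\|^2+\hat s\|g\|^2,\qquad(S(\lambda^0)v,v)=2\alpha s\|h\|^2,\qquad v\cdot\nabla v=(a'h^2+ahg,0,0).
\]
The orthogonal projection of $N(v)$ onto the fields $(\hat a\tilde g,0,0)$, $\tilde g\in G$, is therefore
\begin{equation}\label{eq:component}
-(s/\hat s)\bigl(\|h\|^2+\Pi_0h^2\bigr)(\hat a,0,0).
\end{equation}
If $g=0$, this is all of $N(v)$.

\emph{The case $\nu=0$.} Put $r=\hat sm^{-8}/(\beta s)$. Since $(N(v),v)=0$, completing the square gives
\begin{equation}\label{eq:square}
F_0(v)\ge(1+\beta)\hat s\|g\|^2+\frac{\beta s^2}{\hat s}\Bigl((\|h\|^2-r)^2+\|\Pi_0h^2\|^2-r^2\Bigr),
\end{equation}
with equality if $g=0$. Suppose that the formula is satisfiable. The global minimizers are then exactly the fields with $g=0$, $\|h\|^2=r$, and $\psi(\xi)=0$ for all $\psi$. Their coefficients have modulus $|\xi_i|=\sqrt{2r/m}$, which is of order $m^{-9/2}$. Hence $\|v\|_{W^{1,\infty}}\le Cm^{-1/2}$. By \eqref{eq:component}, their adjoints are
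\[
\lambda=\lambda^0+\beta(v+N(v))=\alpha_0(\hat a,0,0)+\beta v,\qquad\text{so that}\qquad\|S(\lambda)\|_\infty\le\alpha_0+Cm^{-1/2}.
\]
For large $m$, all global minimizers thus satisfy \eqref{eq:strain} with a fixed margin. An output with $\varepsilon=m^{-5}$ determines the signs of the $\xi_i$ of one of them, and hence a satisfying assignment. Running the algorithm and checking this assignment decides satisfiability in polynomial time.

\emph{The case $\nu>0$.} Take $\nu=m^{-p}$ for a large fixed integer $p$, so that $\eta:=\nu\|A\|\le Cm^{6-p}$. Again suppose that the formula is satisfiable. Since $\|\nu Av\|\le\eta\|v\|\le\eta\|v+N(v)\|$, we have
\[
|F_\nu(v)-F_0(v)|\le C\eta\bigl(\|v\|^2+\|N(v)\|^2\bigr).
\]
By \eqref{eq:component}, $\|h\|^2\le C\|N(v)\|$. Hence $F_\nu(v)\le0$ forces $\|v\|+\|N(v)\|\le C$. A minimizer $v$ of $F_\nu$ therefore satisfies $F_0(v)\le\min F_0+C\eta$.

By \eqref{eq:square}, the quantities $\|g\|$, $|\xi_i^2-2r/m|$, and $|\psi(\xi)|$ are then at most $C\sqrt\eta$. Round each $\xi_i$ to $\pm\sqrt{2r/m}$. The forms now take values of size $O(\sqrt\eta)$ that are integer multiples of $2r/m$, so they vanish. Thus $v$ lies within $Cm^5\sqrt\eta$ of a minimizer of $F_0$. All fields have degree $O(m^3)$, so by inverse inequalities both $v$ and its adjoint lie within $Cm^{p_0}\sqrt\eta$ of their inviscid counterparts in $W^{1,\infty}$, where $p_0$ does not depend on $p$. For large $p$, the bounds \eqref{eq:strain} and the recovery of the signs persist.
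\end{proof}

The hard instances use specially chosen spaces, and we make no hardness claim for standard finite elements. The constant $1$ in Lemma~\ref{lem:certificate} is, however, also sharp for the standard spaces of Theorem~\ref{thm:periodic} with $d=3$. Once such a space contains the fields above, and $\nu$ is small, $(0,\lambda^0)$ solves \eqref{eq:kkt} with strain less than $\theta$. It is not even a local minimizer, because the quadratic part of $F_\nu$ is negative along $(ah,h,0)$.

\section{Conclusion}\label{sec:conclusion}
Nonlinearity need not rule out diagonalization in time for flow control. If the adjoint strain stays below $1$, the discretized Navier--Stokes tracking problem with fully distributed control can be solved to global optimality with FFTs and fixed stationary Stokes-type matrices. The error bound \eqref{eq:rate} is then independent of all model and discretization parameters. Above this threshold, the problem over general Galerkin spaces is NP-hard.

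Several questions remain. We have not optimized the constants or tested the method numerically, and we have assumed exact stationary solves. With no-slip walls, the admissible control cost in Theorem~\ref{thm:noslip} depends on the viscosity, and we do not know whether boundary layers make this unavoidable. Boundary control and observation on a subdomain lie outside our analysis.

\end{document}
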